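# Optimal regression with correlated samples when the correlations are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk of high-dimensional ridge regression with correlated samples is now known precisely. When covariates and noise share a sample correlation matrix $K$, a learner who knows $K$ can whiten the data and lose nothing. We determine what is lost when $K$ is unknown and unstructured, for Gaussian data with known feature covariance. We give an explicit estimator that attains the minimax risk for every spectrum of $K$, among all estimators, including those that are told the spectrum. Its excess risk vanishes at a rate that is uniform over all $K$. The optimal risk is expressed through the degrees of freedom at negative ridge, and ridge regression falls strictly short of it. We then solve the worst case. With $N$ features, signal strength $r$ and noise level $\sigma$, the minimax risk over all correlations tends to $r\sigma\arctan(r/\sigma)$, uniformly in the number of samples $T\ge N$. It is attained by combining minimum-norm interpolators of nested subsets of the data.

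## I. Introduction

The classical remedy for correlated observations is generalized least squares, in which one undoes the correlations and proceeds as if the samples were independent. This requires the correlation matrix. Without structure such as stationarity, that matrix has order $T^2$ free parameters. A dataset of $T$ samples and $N\asymp T$ features cannot estimate it consistently, although it carries some information about it.

Atanasov, Zavatone-Veth and Pehlevan [1] computed the asymptotic risk of ridge regression when the covariates have sample correlation $K$. For noise with the same correlation, they derived a corrected cross-validation estimator and made two further observations. First, Bayes-optimal weighting removes the correlations entirely, but requires $K^{-1}$. Second, the risk of overparameterized ridgeless regression does not depend on $K$. These observations suggest a question: *how small a risk can be achieved by a learner who does not know $K$?*

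To our knowledge, earlier work does not address this. For independent isotropic samples, ridge regression is asymptotically minimax [2]. Analyses of dependent designs usually take the noise to be independent across samples [3–5]. In that case the likelihood of the labels does not involve $K$, and ridge regression remains Bayes optimal for a Gaussian teacher and Gaussian noise. Data-driven optimal spectral filters are available for independent samples [6], with optimality measured within a class of filters. Nonlinear shrinkage [7–10] gives optimal rotation-equivariant estimates of $K$ itself, but gives no lower bound for regression, where the labels also carry information about $K$.

Here we answer the question at two levels. We first fix the spectrum of $K$ and show that the posterior mean is close to an explicit linear estimator. This gives the minimax risk for every spectrum, with no assumption on its conditioning or shape. We then maximize over $K$ and find an arctangent law. In the worst case, samples beyond the $N$th are asymptotically useless. Nevertheless, no correlation structure can erase the signal, even at noise levels where it makes optimally tuned ridge regression no better than predicting zero.

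## II. Setup and notation

We use the matched-correlation model of [1]:

$$X=K^{1/2}Z\Sigma^{1/2}\in\mathbb R^{T\times N},\qquad y=X\bar w+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2K).$$

The matrix $Z$ has independent standard Gaussian entries and is independent of $\epsilon$. The matrix $K$ is an arbitrary positive-definite matrix, whose overall scale will play no role. The generalization error is $R_g(\hat w)=(\hat w-\bar w)^\top\Sigma(\hat w-\bar w)$.

We assume that $\Sigma$ is known. After whitening the features, we may therefore take $\Sigma=I$, and we do so throughout. We suppose that $\|\bar w\|\le r$, where $r,\sigma>0$, and write $s=r^2/\sigma^2$.

The **minimax risk at a given spectrum** is

$$\mathcal R(K)=\inf_{\hat w}\ \sup_{O\in O(T)}\ \sup_{\|\bar w\|\le r}\ \mathbb E_{OKO^\top,\bar w}\,R_g(\hat w).$$

The infimum is over all measurable functions of $(X,y)$. These may depend on $r$, $\sigma$ and the eigenvalues of $K$. The **worst-case minimax risk** $\mathcal R_{N,T}$ is defined in the same way, with the supremum over $O$ replaced by a supremum over all $K\succ0$.

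Let $\hat\Sigma=X^\top X/T$ have eigenvalues $\ell_1\ge\dots\ge\ell_N$ and eigenvectors $v_i$. Ridge regression is $\hat w^{\rm ridge}_\lambda=(\hat\Sigma+\lambda)^{-1}X^\top y/T$, and $X^+$ denotes the pseudoinverse. We use the complement of the degrees of freedom at complex ridge,

$$\zeta(\lambda)=1-\mathrm{df}^1_{\hat\Sigma}(\lambda)=\frac1N\sum_{j=1}^N\frac{\lambda}{\lambda+\ell_j}.$$

Unless stated otherwise, constants $C$ depend only on $r$, $\sigma$ and an upper bound for $T/N$. They never depend on $K$.

## III. Two equivalences

We now introduce our two tools. The first is an exact invariance, and the second is an approximation of the likelihood.

### A. Nested interpolators

For $t\le\min(T,N)$, let $\hat w_t$ be the minimum-norm interpolator of the first $t$ samples, with $\hat w_0=0$.

**Lemma III.1.** *The joint law of $(\hat w_t)_t$ does not depend on $K$.*

*Proof.* Write $K=\Gamma\Gamma^\top$ with $\Gamma$ lower triangular. Then $[X,y]$ has the law of $\Gamma[Z,Z\bar w+\sigma z]$, where $z$ is standard Gaussian. The leading $t\times t$ block of $\Gamma$ is invertible. Multiplying by $\Gamma$ therefore leaves the solution set of the first $t$ equations unchanged. ∎

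This extends the ridgeless invariance noted in [1] to the whole sequence of interpolators. The use of triangular invariance in minimax problems goes back to James and Stein [11].

### B. A linear equivalent for the score

Fix a bandwidth $\eta$ with $N^{-1/6}\le\eta\le1/2$, and put $\omega=e^{\mathrm i\eta}$. For $\ell>0$, define

$$\psi(\ell)=\Big(1-\frac TN\Big)_+^2+\frac2N\operatorname{Re}\sum_{j:\,\ell_j>0}\zeta(-\omega\ell_j)\,\frac{\ell}{\ell-\omega\ell_j}. \tag{1}$$

Let $k=\min(T,\lfloor(1-\eta)N\rfloor)$. Set $\psi_i=\max(\psi(\ell_i),0)$ for $i\le k$, and $\psi_i=0$ for $i>k$. We call

$$\Psi=\sum_i\psi_iv_iv_i^\top$$

the **effective precision**. It is computed from $X$ alone, and is unchanged when $X$ is rescaled.

Suppose now that the sample correlation is $OKO^\top$ with $O$ Haar distributed. Write $\xi=\epsilon/\sigma$, $D=[X,\xi]$ and $\Omega=OK^{-1}O^\top$. The density of $D$ is

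$$f(D)\propto\int e^{-\operatorname{Tr}(\Omega DD^\top)/2}\,dO,$$

so the noise is not Gaussian given $X$. Up to a factor $1/\sigma$, the score for $\bar w$ is

$$g=-X^\top\nabla_\xi\log f(D)=X^\top\,\mathbb E[\Omega\mid D]\,\xi.$$

Our main technical result is that this score is nearly linear in the noise.

**Lemma III.2.** *For every $K\succ0$,*

$$\mathbb E\,\big\|N^{-1}g-\Psi X^+\xi\big\|^2\le C\eta.$$

*Proof.* See Appendix A. ∎

## IV. Optimal risk at a given correlation spectrum

### A. Warm-up: Known correlations

If $K$ is known, multiplying the data by $K^{-1/2}$ gives independent samples. As $N/T\to q$, ridge regression with $\lambda=q/s$ is then asymptotically minimax [2]. Its risk tends to

$$r^2\int\frac{d\nu_{\rm MP}(\ell)}{1+s\ell/q}, \tag{2}$$

where $\nu_{\rm MP}$ is the Marchenko–Pastur law. Each principal direction is thus measured with signal-to-noise ratio $s\ell_i/q$. We will see that when $K$ is unknown, this ratio becomes $s\psi_i$.

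### B. Unknown correlations

We begin with the Bayesian problem, allowing an anisotropic teacher.

**Theorem IV.1.** *Let $O$ be Haar distributed, and let $\bar w\sim\mathcal N(0,\Pi/N)$ with $0\prec\Pi\preceq r^2I$. Put $V=(\Pi^{-1}+\Psi/\sigma^2)^{-1}$. For every $K\succ0$, the estimator*

$$\hat w_\Pi=\sigma^{-2}V\Psi X^+y$$

*has risk within $C\eta$ of the Bayes risk. The Bayes risk is within $C\sqrt\eta$ of $N^{-1}\mathbb E\operatorname{Tr}V$.*

*Proof.* See Appendix B 1. ∎

Taking $\Pi=r^2I$ gives the estimator

$$\boxed{\ \hat w_\star=s\Psi(I+s\Psi)^{-1}X^+y.\ }$$

**Theorem IV.2.** *For every $K\succ0$,*

$$\sup_{\|\bar w\|\le r}\mathbb E_{K,\bar w}R_g(\hat w_\star)\le\mathcal R(K)+C\eta,\qquad 
\bigg|\mathcal R(K)-\frac{r^2}N\,\mathbb E\sum_{i=1}^N\frac1{1+s\psi_i}\bigg|\le C\sqrt\eta.$$

*Proof.* See Appendix B 2. ∎

With $\eta=N^{-1/6}$, a single estimator is therefore minimax at every spectrum simultaneously, up to $O(N^{-1/6})$. Being told the eigenvalues of $K$ has no asymptotic value.

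### C. The proportional limit

**Theorem IV.3.** *Suppose that $N/T\to q\in(0,\infty)$, and that the spectral distribution of $K$ converges weakly to a probability measure $\nu_K$ on $(0,\infty)$. Let $\nu$ be the limiting spectral distribution of $\hat\Sigma$, and let $\mathrm{df}_\nu(\lambda)=\int\frac{t}{t+\lambda}\,d\nu(t)$. Then*

$$\boxed{\ \mathcal R(K)\to r^2\Big(1-\frac1q\Big)_++r^2\int_{\ell>0}\frac{d\nu(\ell)}{1+s\,|1-\mathrm{df}_\nu(-\ell+\mathrm i0)|^2}.\ } \tag{3}$$

*Proof.* See Appendix B 3. ∎

For $K=I$, one has $|1-\mathrm{df}_\nu|^2=\ell/q$ on the bulk, and (3) reduces to (2). In general, $\ell/(q|1-\mathrm{df}_\nu|^2)$ is the Ledoit–Péché shrinkage formula for $K$ [8]. The limiting filter is thus ridge-penalized generalized least squares with their estimate of $K$. Theorems IV.1 and IV.2 show that no other use of the data, linear in $y$ or not, does asymptotically better.

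Ordinary ridge regression does not reach this limit.

**Proposition IV.4.** *In the setting of Theorem IV.3, suppose that $\|K\|$ is bounded and that $\nu_K$ is not a point mass. Then, for $\|\bar w\|=r$,*

$$\liminf\Big[\inf_{\lambda>0}\mathbb E R_g(\hat w^{\rm ridge}_\lambda)-\mathcal R(K)\Big]>0.$$

*Proof.* See Appendix B 4. ∎

## V. Algorithmic implementation

After one singular value decomposition of $X$, all the $\psi_i$ follow from (1) in $O(N^2)$ operations. One then multiplies the $i$th principal component of $X^+y$ by $s\psi_i/(1+s\psi_i)$.

The ratio $s$ can also be estimated without knowing $K$. Suppose that $\|\bar w\|=r$ and $t/N\to u\in(0,1)$, with $t\le T$. By Lemma III.1, we may write

$$\hat w_t=P_t\bar w+\sigma Z_t^+z_{1:t}, \tag{4}$$

where $Z_t$ consists of the first $t$ rows of $Z$ and $P_t$ projects onto their span. The squared norms of the two terms have laws $r^2\,\mathrm{Beta}(\frac t2,\frac{N-t}2)$ and $\sigma^2\chi^2_t/\chi^2_{N-t+1}$. Their inner product has second moment $O(1/N)$. Hence, in probability,

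$$\|\hat w_t\|^2/u\to r^2+\sigma^2/(1-u).$$

Two values of $u$ give a consistent estimate $\hat s\ge0$ whose law does not depend on $K$. Replacing $s$ by $\hat s$ moves $\hat w_\star$ by at most $|\hat s/s-1|\,\|\hat w_\star\|$. In the proportional limit, this tends to zero in probability, uniformly in $K$.

## VI. Worst-case correlations

Finally, we ask how much harm unknown correlations can do. Let $\theta=\min(1,T/N)$, and define

$$\mathcal A(\theta)=r^2(1-\theta)+r^2\int_0^\theta\frac{du}{1+s(1-u)^2}
=r^2(1-\theta)+r\sigma\Big[\arctan\frac r\sigma-\arctan\frac{(1-\theta)r}\sigma\Big].$$

We combine the nested interpolators as

$$\hat w_{\rm nest}=\sum_{t=1}^{\min(T,N-2)}\frac{sp_t}{1+sp_t}\,(\hat w_t-\hat w_{t-1}),\qquad p_t=\frac{(N-t)(N-t-1)}{N(N-1)}.$$

**Theorem VI.1.** *For all $N\ge64$ and all $T\ge1$,*

$$\mathcal A(\theta)-CN^{-1/12}\le\sup_{K\succ0}\mathcal R(K)\le\mathcal R_{N,T}\le\mathcal A(\theta)+C/N,$$

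*where $C$ depends only on $r$ and $\sigma$. The upper bound is achieved by $\hat w_{\rm nest}$, whose law does not depend on $K$.*

*Proof.* See Appendix B 5. ∎

In particular, as $N\to\infty$, uniformly over $T\ge N$,

$$\boxed{\ \mathcal R_{N,T}\to r\sigma\arctan(r/\sigma).\ }$$

For weak signals, this limit is $r^2(1-s/3+O(s^2))$, while (2) is $r^2(1-sT/N+O(s^2))$. An arbitrarily large dataset with worst-case correlations is then worth $N/3$ independent samples.

Ridge regression fares worse, even if its penalty is chosen with knowledge of $K$.

**Proposition VI.2.** *For $T\ge N$ and $\|\bar w\|=r$,*

$$\sup_{K\succ0}\ \inf_{\lambda>0}\ \mathbb E R_g(\hat w_\lambda^{\rm ridge})\ \ge\ -\frac{r^2}N+\begin{cases}r^2,&r\le\sigma,\\ 2r\sigma-\sigma^2,&r\ge\sigma.\end{cases}$$

*Proof.* See Appendix B 6. ∎

At $r=\sigma$, ridge regression can be forced to the null risk $r^2$, whereas the optimal risk is $\pi r^2/4$.

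## VII. Conclusion

We have determined the cost of not knowing the sample correlations, both at each spectrum and in the worst case. In both settings, an explicit estimator that is linear in the labels is asymptotically optimal.

Our results have three main limitations. First, the data are Gaussian and the noise correlations are matched. Second, the upper bounds require $\Sigma$ to be known, although the lower bounds hold a fortiori when it is not. Hoff [12] has shown that there are inherent obstacles to detecting row correlations when the column covariance is also arbitrary. Third, $K$ is unstructured. Our hard instances need not be stationary or have unit diagonal, and such side information may lower the risk. We have not tried to optimize the exponents $1/6$ and $1/12$.

## Appendix A: Proof of the score equivalence

We first approximate the posterior mean of the whitened Gram matrix $D^\top\Omega D$ by a smoothed form of Stein's eigenvalue formula [7]. Smoothing that formula is an idea of Ledoit and Wolf [9]. We then read off the score from the last column.

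### 1. A deterministic inequality

For distinct real numbers $\tau_1,\dots,\tau_m$, write $\tau_{ij}=\tau_i-\tau_j$, and define vectors in $\mathbb R^m$ by

$$H_i=\sum_j\operatorname{Re}\coth\frac{\tau_{ij}+\mathrm i\eta}2,\qquad H_i^0=\sum_{j\ne i}\coth\frac{\tau_{ij}}2,\qquad Q_i=\sum_j\frac\eta{\tau_{ij}^2+\eta^2}.$$

**Lemma A.1.** *With an absolute constant $C$,*

$$\langle H,H-H^0\rangle\le C\big(\eta m^3+\eta\|Q\|^2+m^2/\eta^2\big), \tag{A1}$$

$$\|Q\|^2\le\tfrac12\langle H,H^0\rangle+C\big(\|H\|^2+m^3+m^2/\eta^2\big). \tag{A2}$$

*Proof.* We start with the rational kernel. Put

$$F_i=\sum_j\frac{\tau_{ij}}{\tau_{ij}^2+\eta^2},\qquad F_i^0=\sum_{j\ne i}\frac1{\tau_{ij}},\qquad G(z)=\sum_j\frac1{z-\tau_j},$$

so that $G(\tau_l+\mathrm i\eta)=F_l-\mathrm iQ_l$. Symmetrizing gives

$$2\langle F,F^0\rangle=\sum_{i\ne j}\frac{F_i-F_j}{\tau_{ij}}=-\operatorname{Re}\sum_l\sum_{i\ne j}\frac1{(\tau_{il}-\mathrm i\eta)(\tau_{jl}-\mathrm i\eta)}.$$

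Adding the terms with $i=j$ turns the inner sum into $G(\tau_l+\mathrm i\eta)^2$. Therefore

$$\big|2\langle F,F^0\rangle-\|Q\|^2+\|F\|^2\big|\le m^2/\eta^2. \tag{A3}$$

Next let $G_\pm(x)=G(x\pm\mathrm i\eta/2)$ and $\varrho=(G_--G_+)/2\mathrm i$. Then $\varrho=\pi\sum_l\varphi_l$, where $\varphi_l$ is the Cauchy density with center $\tau_l$ and scale $\eta/2$. By residues, $\int G_\pm^3=0$ and $\int G_-G_+^2=2\pi\mathrm i\sum_lG(\tau_l+\mathrm i\eta)^2$. The integral $\int G_-^2G_+$ is the conjugate of the latter. Expanding the cube yields

$$\frac1\pi\int\varrho^3=\frac32\big(\|Q\|^2-\|F\|^2\big).$$

Cauchy scales add under convolution, so $Q_l=\int\varrho\,\varphi_l$. Jensen's inequality gives $\|Q\|^2\le\sum_l\int\varrho^2\varphi_l=\frac1\pi\int\varrho^3$. Hence $3\|F\|^2\le\|Q\|^2$, a discrete counterpart of the classical cubic identity for the Hilbert transform. Together with (A3), this implies

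$$\langle F,F-F^0\rangle\le m^2/(2\eta^2). \tag{A4}$$

We now pass to the hyperbolic kernel. The function $L(z)=\coth(z/2)-2/z$ is analytic and bounded on $|\operatorname{Im}z|\le2$. It is real on the real axis and vanishes at zero. Thus $H=2F+J$ and $H^0=2F^0+J^0$, where $J_i=\sum_j\operatorname{Re}L(\tau_{ij}+\mathrm i\eta)$ and $J_i^0=\sum_jL(\tau_{ij})$. These satisfy

$$|J_i|,|J^0_i|\le Cm,\qquad |J_i-J_j|\le Cm|\tau_{ij}|,\qquad |J_i-J_i^0|\le Cm\eta^2.$$

In particular, $|H_i|\le Cm/\eta$. Write

$$\langle H,H-H^0\rangle=4\langle F,F-F^0\rangle+2\langle J,F-F^0\rangle+\langle H,J-J^0\rangle.$$

The first term is bounded by (A4), and the last by $C\eta m^3$. The middle term is

$$-\sum_{i\ne j}\frac{J_i-J_j}{\tau_{ij}}\,\frac{\eta^2}{\tau_{ij}^2+\eta^2}\le C\eta m\sum_iQ_i\le C\eta\big(m^3+\|Q\|^2\big).$$

This proves (A1). For (A2), insert

$$4\langle F,F^0\rangle=\langle H,H^0\rangle-\langle H,J^0\rangle-\sum_{i\ne j}\frac{J_i-J_j}{\tau_{ij}}$$

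into (A3), and use $\|F\|^2\le\|H\|^2+Cm^3$. ∎

### 2. The posterior mean of the whitened Gram matrix

Put $n=N+1$, $m=\min(T,n)$ and $M=\max(T,n)$. Write $D=OK^{1/2}[Z,z]$ with $[Z,z]$ standard Gaussian, and let

$$B=D^\top\Omega D=[Z,z]^\top[Z,z],\qquad A=\mathbb E[B\mid D].$$

The score $g$ consists of the first $N$ entries of the last column of $A$.

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $\bar W=D^\top D$. Almost surely, the first $m$ are positive and distinct, and the others vanish. We apply Lemma A.1 with $\tau_i=\log\mu_i$ for $i\le m$.

We have $\mathbb E[\Omega\mid D]=\Phi(DD^\top)$, where

$$\Phi(S)=\frac{\int\Omega\, e^{-\operatorname{Tr}(\Omega S)/2}\,dO}{\int e^{-\operatorname{Tr}(\Omega S)/2}\,dO}.$$

This function is smooth, and $\Phi(USU^\top)=U\Phi(S)U^\top$ for orthogonal $U$. Taking $U$ to be a sign flip shows that $\Phi(S)$ is diagonal when $S$ is. We work in the singular bases of $D$, and call these diagonal entries $\phi_i$. Then $A$ is diagonal, with entries $a_i=\mu_i\phi_i>0$ for $i\le m$ and zeros otherwise. Put $a_i'=a_i-M$.

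**Lemma A.2.** *We have $\mathcal E:=\mathbb E\|a'-H\|^2\le C\eta N^3$.*

*Proof.* We derive two relations between $a'$ and $H$.

For the first, differentiate the equivariance of $\Phi$ along a rotation in the $(i,j)$ plane. The derivative of $\Phi$ in a direction $\dot S$ is $-\frac12\operatorname{Cov}(\Omega,\operatorname{Tr}\Omega\dot S\mid D)$. Here $\dot S=(\mu_j-\mu_i)(E_{ij}+E_{ji})$, so

$$\phi_j-\phi_i=(\mu_i-\mu_j)\,\mathbb E[\Omega_{ij}^2\mid D].$$

Since $B_{ij}=\sqrt{\mu_i\mu_j}\,\Omega_{ij}$, we obtain for distinct $i,j\le m$

$$\mathbb E[B_{ij}^2\mid D]=\frac{\mu_ia_j-\mu_ja_i}{\mu_i-\mu_j}=\frac{a_i+a_j}2-\frac{a_i-a_j}2\coth\frac{\tau_{ij}}2.$$

Let $\chi(\tau)=(\cosh\tau-1)/(\cosh\tau-\cos\eta)\in[0,1]$. It satisfies

$$\chi(\tau)\coth\frac\tau2=\operatorname{Re}\coth\frac{\tau+\mathrm i\eta}2,\qquad 1-\chi(\tau)=-\tan\frac\eta2\,\operatorname{Im}\coth\frac{\tau+\mathrm i\eta}2.$$

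The second identity gives $\sum_j\chi(\tau_{ij})\ge m-\eta(2Q_i+Cm)$. Now weight the off-diagonal squares of $B$ by $\chi$, and apply Jensen's inequality on the diagonal:

$$\mathbb E\big[\|B\|_F^2\mid D\big]\ge\|a\|^2+\sum_ia_i\big[m-\eta(2Q_i+Cm)-H_i\big].$$

The Wishart moments are $\mathbb E\sum_ia_i=Mm$ and $\mathbb E\|B\|_F^2=Mm(M+m+1)$. In particular, $\mathbb E\|a'\|^2\le\mathbb E\|a\|^2\le CN^3$. Taking expectations and using $\sum_iH_i=0$, we find

$$\mathbb E\|a'\|^2\le\mathbb E\langle a',H\rangle+Mm+C\eta\big(N^3+\mathbb E\|Q\|^2\big). \tag{A5}$$

The second relation is the Stein–Haff identity. The density $f(D)$ depends only on $\mu$, and $2\partial_{\tau_i}\log f=-a_i$. By the Jacobian of the singular value decomposition, the density of $\tau$ on $\{\tau_1>\dots>\tau_m\}$ is proportional to

$$f\cdot\prod_i\mu_i^{(M-m+1)/2}\prod_{i<j}(\mu_i-\mu_j).$$

Twice its logarithmic derivative in $\tau_i$ is $H_i^0-a_i'$. This density vanishes on the walls of the chamber and decays exponentially at infinity. Moreover, $H_i$ is bounded and $|\partial_{\tau_i}H_i|\le Cm/\eta^2$. Integration by parts therefore gives

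$$\big|\mathbb E\langle a',H\rangle-\mathbb E\langle H^0,H\rangle\big|\le Cm^2/\eta^2. \tag{A6}$$

Note that $N^2/\eta^2\le\eta N^3$. Expanding $\mathcal E$ and applying (A5), (A6) and (A1) in turn,

$$\mathcal E\le\mathbb E\langle H,H-H^0\rangle+C\eta\big(N^3+\mathbb E\|Q\|^2\big)\le C\eta\big(N^3+\mathbb E\|Q\|^2\big).$$

Since $\mathbb E\|H\|^2\le2\mathcal E+CN^3$, relations (A2) and (A6) give $\mathbb E\|Q\|^2\le C(N^3+\mathcal E)$. Thus $\mathcal E\le C\eta(N^3+\mathcal E)$. As $\mathcal E$ is finite, the lemma follows for $\eta$ below some constant. For larger $\eta$, it follows directly from $|H_i|\le Cm/\eta$. ∎

### 3. Extracting the last column

We now prove Lemma III.2. Because (1) is scale invariant, we may take the $\ell_j$ to be the eigenvalues of $W=X^\top X$. Let $b=X^+\xi$, and let $b_i$ and $g_i$ denote coordinates along $v_i$. Both $b$ and $g$ lie in the range of $W$.

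*Step 1: A random multiplier.* Let $\tilde A$ be the matrix obtained from $A$ by replacing $a_i$ with $M+H_i$ for $i\le m$. If $\bar P$ projects onto the range of $\bar W$, then

$$\tilde A=(M-m)\bar P+2\operatorname{Re}\sum_{j\le m}\bar W(\bar W-\omega\mu_j)^{-1}.$$

Let $\tilde g$ consist of the first $N$ entries of the last column of $\tilde A$. The columns of $D$ are exchangeable, so

$$\mathbb E\|g-\tilde g\|^2\le\mathcal E/n\le C\eta N^2. \tag{A7}$$

Put $\tilde\zeta(\lambda)=\lambda[(\bar W+\lambda)^{-1}]_{nn}$. Block inversion and the identity $X^\top\xi=Wb$ give

$$\big[\bar W(\bar W+\lambda)^{-1}\big]_{1:N,\,n}=\tilde\zeta(\lambda)\,W(W+\lambda)^{-1}b. \tag{A8}$$

If $T\ge n$, then $\bar P=I$ contributes nothing to $\tilde g$. Otherwise, its contribution is found by letting $\lambda\downarrow0$ in (A8). In both cases $\tilde g_i=N\tilde\psi(\ell_i)b_i$ whenever $\ell_i>0$, where

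$$\tilde\psi(\ell)=\frac{(n-T)_+}N\tilde\zeta(0^+)+\frac2N\operatorname{Re}\sum_{j\le m}\tilde\zeta(-\omega\mu_j)\frac\ell{\ell-\omega\mu_j}.$$

*Step 2: Concentration of the multiplier.* By rotation invariance,

$$\tilde\zeta(\lambda)=\sum_{j\le n}u_j^2\frac\lambda{\lambda+\mu_j},$$

where $u$ is uniform on the unit sphere and independent of $\mu$. Concentration on the sphere gives $\|\sum_jc_j(u_j^2-1/n)\|_{L^4}\le Cn^{-1/2}\max_j|c_j|$ for fixed $c_j$.

For each $c>0$, the functions $t\mapsto c/(c-\omega^{\pm1}t)$ on $[0,\infty)$ have supremum and total variation at most $C/\eta$. Every fraction appearing in $\psi$ and $\tilde\psi$ has this form, or one minus this form, in each of its variables. Replacing every $u_j^2$ by $1/n$ therefore changes $\tilde\psi$ by a quantity whose supremum over $\ell$ has $L^4$ norm at most $C\eta^{-2}N^{-1/2}$.

Next, the eigenvalues interlace: $\mu_j\ge\ell_j\ge\mu_{j+1}$. The sums of a function over the two spectra, or over their positive parts, thus differ by at most its supremum plus its total variation. We use this twice. We first replace $n^{-1}\sum_j\lambda/(\lambda+\mu_j)$ by $\zeta(\lambda)$, and then replace the outer sum over $\mu_j$ by a sum over $\ell_j$. Each replacement changes $\tilde\psi$ by $O(N^{-1}\eta^{-2})$, uniformly in $\ell$. Altogether,

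$$\Big\|\sup_{\ell>0}|\tilde\psi(\ell)-\psi(\ell)|\Big\|_{L^4}\le C\eta^{-2}N^{-1/2}. \tag{A9}$$

*Step 3: The retained directions.* Take $\lambda=\ell_k>0$. The matrix $\lambda(\bar W+\lambda)^{-1}$ dominates its own square, so (A8) implies $\|W(W+\lambda)^{-1}b\|^2\le1/\tilde\zeta(\lambda)$. Since $\ell_i\ge\lambda$ for $i\le k$ and $\mu_j\le\lambda$ for $j>k$,

$$\sum_{i\le k}b_i^2\le\frac4{\tilde\zeta(\ell_k)}\le8\Big(\sum_{j>k}u_j^2\Big)^{-1}.$$

The last sum has law $\mathrm{Beta}(\frac{n-k}2,\frac k2)$, with $n-k\ge\eta N\ge32$. Its inverse second moment is

$$\frac{(n-2)(n-4)}{(n-k-2)(n-k-4)}\le C\eta^{-2}.$$

Combining this with (A7), (A9) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{i\le k}\big(g_i/N-\psi(\ell_i)b_i\big)^2\le C\eta+\frac C{N\eta^5}\le C\eta. \tag{A10}$$

Given $X$ and $O$, the vector $\xi$ has covariance $\Omega^{-1}$. Hence $\mathbb E[gb^\top\mid X]=X^\top(X^+)^\top$, so that $\mathbb E[g_ib_i\mid X]=1$ for $i\le k$. Expanding the square now shows that replacing a negative $\psi(\ell_i)$ by zero can only decrease the left side of (A10).

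*Step 4: The discarded directions.* Let $P$ project onto the $v_i$ with $k<i\le\min(T,N)$. Its rank is at most $\eta N+1$. It is a function of $W=Z^\top KZ$, so it is determined by $D$, and also by $Z$. Since $g=\mathbb E[Z^\top z\mid D]$,

$$\mathbb E\|Pg\|^2\le\mathbb E\|PZ^\top z\|^2\le(\eta N+1)\,\mathbb E\|Z\|^2\le C\eta N^2.$$

Together with Step 3, this proves Lemma III.2. ∎

## Appendix B: Deferred proofs of main results

### 1. Bayes optimality

We prove Theorem IV.1. The posterior density of the teacher is

$$p(w)\propto e^{-Nw^\top\Pi^{-1}w/2}\,f\big([X,(y-Xw)/\sigma]\big).$$

It is smooth, has Gaussian tails, and has a logarithmic gradient of at most linear growth. We may therefore integrate by parts. Let $\Delta=g/N-\Psi X^+\xi$, evaluated at $\xi=(y-Xw)/\sigma$. Since $\Psi X^+X=\Psi$,

$$N^{-1}V\nabla\log p(w)=\hat w_\Pi-w+V\Delta/\sigma. \tag{B1}$$

Let $w_B$ be the posterior mean. The left side of (B1) has posterior expectation zero, so

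$$\hat w_\Pi-w_B=-V\,\mathbb E[\Delta\mid X,y]/\sigma.$$

As $\|V\|\le r^2$, Lemma III.2 bounds the excess risk $\mathbb E\|\hat w_\Pi-w_B\|^2$ by $C\eta$.

Now take the inner product of (B1) with $w-w_B$. The left side has posterior expectation $-\operatorname{Tr}V/N$. Therefore

$$\mathbb E\|\bar w-w_B\|^2=N^{-1}\mathbb E\operatorname{Tr}V+\sigma^{-1}\mathbb E\langle\bar w-w_B,V\Delta\rangle.$$

The last term is at most $C\sqrt\eta$ in absolute value. ∎

### 2. From Bayes to minimax

We prove Theorem IV.2 by the standard truncation of a Gaussian prior. Let $\mathcal B(\rho)$ be the Bayes risk for $\Pi=\rho^2I$, where $\rho\le r$.

The estimator $\hat w_{\rho^2I}$ depends only on $X^\top X$ and $X^\top y$, so its risk does not depend on $O$. It is also linear in $y$ and equivariant under rotations of the features. Its risk at a fixed teacher is therefore $c_1\|\bar w\|^2+c_2$ for some $c_1,c_2\ge0$. At $\rho=r$, Theorem IV.1 gives

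$$\mathcal R(K)\le\sup_{\|\bar w\|\le r}\mathbb ER_g(\hat w_\star)\le\mathcal B(r)+C\eta. \tag{B2}$$

At $\rho^2=(1-\eta)r^2$, it gives

$$(1-\eta)\mathcal B(r)\le(1-\eta)(c_1r^2+c_2)\le c_1\rho^2+c_2\le\mathcal B(\rho)+C\eta.$$

In the definition of $\mathcal R(K)$, we may restrict to estimators with values in the ball of radius $r$. Averaging over the prior $\mathcal N(0,\rho^2I/N)$ then yields

$$\mathcal B(\rho)\le\mathcal R(K)+\mathbb E\big[(r+\|\bar w\|)^2\,\mathbf 1\{\|\bar w\|>r\}\big].$$

By Chebyshev's inequality, the event has probability at most $2/(N\eta^2)\le2\eta^4$. The last term is thus at most $C\eta$. Hence $\mathcal B(r)\le\mathcal R(K)+C\eta$. Both claims now follow from (B2) and Theorem IV.1. ∎

### 3. The limiting formula

We prove Theorem IV.3. We use two known facts. The spectral distribution of $\hat\Sigma$ converges weakly, almost surely, to a law $\nu$ whose transform $G(\lambda)=\int(t+\lambda)^{-1}d\nu(t)$ satisfies [13]

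$$\frac1G=\lambda+\int\frac{t\,d\nu_K(t)}{1+qtG}. \tag{B3}$$

Away from zero, $\nu$ has a continuous density and $G$ has boundary values on the real axis [14].

Write $\zeta_\nu=1-\mathrm{df}_\nu=\lambda G$. Then (B3) reads $\mathrm{df}_\nu=\int\frac{tG}{1+qtG}\,d\nu_K$. Letting $\lambda\downarrow0$ gives $\nu_0:=\nu(\{0\})=(1-1/q)_+$.

For nonreal $\lambda$, the imaginary part of (B3) gives $\int|\frac{tG}{1+qtG}|^2d\nu_K\le1/q$. Hence $|\mathrm{df}_\nu|\le q^{-1/2}$. By Stieltjes inversion, the restriction $\nu_+$ of $\nu$ to $(0,\infty)$ has a bounded density in the variable $\log\ell$.

Fix $\eta$. By weak convergence and equicontinuity in $\log\ell$, the function $\psi$ converges almost surely, locally uniformly on $(0,\infty)$, to

$$\psi_\eta(\ell)=\nu_0^2+2\operatorname{Re}\int\zeta_\nu(-\omega t)\frac\ell{\ell-\omega t}\,d\nu_+(t).$$

The cutoff at $k$ affects at most $\eta N+1$ indices. By Theorem IV.2, every limit point of $\mathcal R(K)$ is therefore within $C\sqrt\eta$ of

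$$r^2\nu_0+r^2\int\frac{d\nu_+}{1+s\max(\psi_\eta,0)}.$$

It remains to let $\eta\downarrow0$. Apply the identity

$$\frac{\ell^2}{(\ell-\alpha)(\ell-\beta)}=\frac\alpha{\alpha-\beta}\,\frac\ell{\ell-\alpha}+\frac\beta{\beta-\alpha}\,\frac\ell{\ell-\beta}$$

with $\alpha=\omega t$ and $\beta=\bar\omega t'$, for $(t,t')\ne(0,0)$. Integrating against $\nu\otimes\nu$ gives

$$|\zeta_\nu(-\bar\omega\ell)|^2=\nu_0^2+2\operatorname{Re}\int\zeta_\nu(-\omega^2t)\frac\ell{\ell-\omega t}\,d\nu_+(t).$$

The difference $\zeta_\nu(-\omega t)-\zeta_\nu(-\omega^2t)$ tends to zero pointwise and boundedly, hence in $L^2(\nu_+)$. The kernel $\ell/(\ell-\omega t)$ equals $(\log\ell-\log t-\mathrm i\eta)^{-1}$ plus a uniformly bounded function. Convolution with $(x-\mathrm i\eta)^{-1}$ has norm $2\pi$ on $L^2(\mathbb R)$. Since $\nu_+$ has a bounded density in $\log\ell$, the kernel acts on $L^2(\nu_+)$ with norm bounded uniformly in $\eta$. Thus $\psi_\eta\to|\zeta_\nu(-\ell+\mathrm i0)|^2$ in $L^2(\nu_+)$, which proves (3). ∎

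### 4. Strict suboptimality of ridge regression

We prove Proposition IV.4. Suppose that, along a subsequence, some penalties $\lambda=\lambda_N$ achieve risk at most $\mathcal R(K)+o(1)$. The ridge risk at $\|\bar w\|=r$ equals its average under the prior $\mathcal N(0,r^2I/N)$ with Haar $O$. By (B2) with $\eta=N^{-1/6}$, we then have $\mathbb E\|\hat w^{\rm ridge}_\lambda-w_B\|^2\to0$.

It follows that $\mathbb E\langle\hat w^{\rm ridge}_\lambda-\bar w,U\rangle\to0$ for every statistic $U$ bounded in $L^2$. Take

$$U=\frac{\hat\Sigma+\lambda}{1+\lambda}\,\hat\Sigma^{j-1}\frac{X^\top y}T,\qquad j=1,2.$$

The resulting expectation does not depend on $O$, so we may set $O=I$. With $\hat K=XX^\top/T$, we obtain

$$\frac1{1+\lambda}\Big[\frac{\sigma^2}T\,\mathbb E\operatorname{Tr}K\hat K^j-\frac{\lambda r^2}N\,\mathbb E\operatorname{Tr}\hat K^j\Big]\to0.$$

We have $\mathbb E\hat K=\frac NTK$ and $\mathbb E\hat K^2=\frac{N(N+1)}{T^2}K^2+\frac N{T^2}K\operatorname{Tr}K$. Let $m_j$ be the moments of $\nu_K$. The case $j=1$ forces $\lambda\to qm_2/(sm_1)$. The case $j=2$ then gives $m_1m_3=m_2^2$. This is equality in the Cauchy–Schwarz inequality, so $\nu_K$ is a point mass, a contradiction. ∎

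### 5. The arctangent law

We prove Theorem VI.1. The middle inequality is immediate from the definitions.

*Upper bound.* By Lemma III.1, we may take $K=I$ and use (4). Let $\gamma_t$ be the orthonormal Gram–Schmidt vectors of the rows of $Z$. Since $P_{t-1}\hat w_t=\hat w_{t-1}$,

$$\hat w_t-\hat w_{t-1}=(\gamma_t^\top\bar w+\sigma\beta_t)\,\gamma_t,$$

where $\beta_t$ is linear in $z$. For $t\le N-2$, the inverse Wishart mean gives

$$\sum_{j\le t}\mathbb E\beta_j^2=\mathbb E\operatorname{Tr}(Z_tZ_t^\top)^{-1}=\frac t{N-t-1}.$$

Hence $\mathbb E\beta_t^2=1/(Np_t)$. Moreover, $\mathbb E(\gamma_t^\top\bar w)^2=\|\bar w\|^2/N$. We sum the errors along the $\gamma_t$ and along their orthogonal complement to get

$$\mathbb ER_g(\hat w_{\rm nest})\le\frac{r^2}N\sum_{t=1}^N\frac1{1+sp_t\mathbf 1\{t\le T\}}.$$

Since $p_t=(1-t/N)^2+O(1/N)$, this Riemann sum is at most $\mathcal A(\theta)+C/N$.

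*Lower bound for $T\le N+1$.* Take $\eta=N^{-1/6}$ and $K_\delta=\operatorname{diag}(\delta,\delta^2,\dots,\delta^T)$ with $0<\delta<1$. For $t\le\min(T,N)$, the Courant–Fischer theorem gives

$$\delta^t\lambda_{\min}(Z_tZ_t^\top)\le T\ell_t\le\delta^t\|Z\|^2.$$

As $\delta\downarrow0$ with $N$ and $T$ fixed, it follows that $\ell_j/\ell_i\to0$ almost surely whenever $j>i$ and $\ell_i>0$. Thus $\zeta(-\omega\ell_j)\to1-j/N+O(1/(N\eta))$. The fraction $\ell_i/(\ell_i-\omega\ell_j)$ tends to $\mathbf 1\{j>i\}$ for $j\ne i$, and is $O(1/\eta)$ for $j=i$. Substituting into (1),

$$\lim_{\delta\downarrow0}\psi(\ell_i)=(1-\theta)^2+\frac2N\sum_{i<j\le\theta N}\Big(1-\frac jN\Big)+O\Big(\frac1{N\eta^2}\Big)=\Big(1-\frac iN\Big)^2+O(\eta).$$

The constant in Theorem IV.2 does not depend on $\delta$, and $T/N\le2$. Bounded convergence therefore gives

$$\liminf_{\delta\downarrow0}\mathcal R(K_\delta)\ge\mathcal A(\theta)-CN^{-1/12}.$$

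*Lower bound for $T>N+1$.* Let $\mathcal G=[X,y]^\top[X,y]$. Its law does not depend on $O$, and it is sufficient for $\bar w$ when $O$ is Haar distributed. By the Rao–Blackwell theorem, $\mathcal R(K)$ is the minimax risk among functions of $\mathcal G$.

Take $K=K_0\oplus\delta I$, where $K_0$ has size $N+1$. Then $D^\top D=\bar W_0+\delta W'$, with independent summands. The matrix $\bar W_0$ has a density on the symmetric matrices. By continuity of translation in $L^1$, the law of $D^\top D$ converges to that of $\bar W_0$ in total variation as $\delta\downarrow0$.

For each $\bar w$, the matrix $\mathcal G$ is a fixed function of $D^\top D$. Its law therefore converges in total variation, uniformly in $\bar w$. For estimators with values in the ball, the loss is at most $4r^2$. Hence $\mathcal R(K_0\oplus\delta I)\to\mathcal R(K_0)$, and the previous case applies. ∎

### 6. The worst case for ridge regression

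We prove Proposition VI.2. Under $K_\delta$, with any penalty $\lambda_\delta$, ridge regression minimizes

$$\sum_{t=1}^Tc_t\big[Z(\bar w-w)+\sigma z\big]_t^2+\|w\|^2,\qquad c_t=\frac{\delta^t}{T\lambda_\delta}.$$

Pass to a sequence $\delta\downarrow0$ along which each $c_t$ converges in $[0,\infty]$. Let $j$ be the number of infinite limits. Then $c_t\to\infty$ for $t\le j$, and $c_t\to0$ for $t\ge j+2$.

Suppose that $j\ge N$. The objective at $\hat w_N$ is $o(c_N)$, so the first $N$ residuals of the minimizer tend to zero. The minimizer thus converges to $\hat w_N$, whose risk is infinite. By Fatou's lemma, the ridge risk diverges.

Suppose that $j<N$. Comparison with $\hat w_{j+1}$ shows that the minimizer stays bounded and that its first $j$ residuals tend to zero. Its projection by $P_j$ therefore tends to $\hat w_j$. By the normal equations, its projection by $I-P_{j+1}$ tends to zero. Fatou's lemma bounds the lower limit of the risk from below by

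$$r^2\Big(1-\frac{j+1}N\Big)+\frac{\sigma^2j}{N-j-1}\ \ge\ r^2(1-u)+\frac{\sigma^2u}{1-u}-\frac{r^2}N,\qquad u=\frac jN,$$

where the left side is infinite if $j=N-1$. Minimizing over $u\in[0,1)$ gives the claim. ∎
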